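# Nearly Convex Functions: The Arithmetic of Fenchel Duality

Claude

*Autonomous unpublished manuscript*

**Summary.** A function on $\mathbb R^n$ is nearly convex if its epigraph is closed under convex combinations with one fixed constant $\alpha\in\,]0,1[$. We determine when Fenchel's duality theorem holds for proper Borel nearly convex functions under the usual condition $0\in\operatorname{ri}(\operatorname{dom}(g)-A\operatorname{dom}(f))$, assuming no interior points for the individual domains or epigraphs. For a given operator $A\ne0$, it holds for all such functions with constants $\alpha$ and $\beta$ if and only if these constants are commensurable, that is, generate a common constant. For rational constants this means that the denominators share a prime. For algebraic constants it is decided by the places of a number field. For incommensurable constants the value function can agree almost everywhere with any finite non-negative lower-semicontinuous function. Nevertheless, for each fixed pair of functions the theorem fails only for a null and meager set of operators. The results extend to finitely many functions.

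**Key words:** Fenchel duality, conjugate functions, nearly convex functions, almost convex functions, number fields, Baire category

**AMS subject classification (2020).** 26B25, 49N15, 90C46, 11R04, 28A05

## 1 Introduction

A classical way of weakening convexity is to require the defining inequality for a single constant $\alpha\in\,]0,1[$. The resulting functions are called $\alpha$-convex, or nearly convex when the constant is not specified [2]. Boţ, Grad and Wanka [5], [6] proved Fenchel's theorem and the main conjugacy formulae for nearly convex functions whose epigraphs have non-empty relative interiors; see also [7]. That assumption makes a function almost convex, hence convex on the relative interior of its domain. Later work has developed the almost convex theory (see [14] and its references, where almost convex functions are called nearly convex).

The other nearly convex functions present an obstacle, visible in [5, Example 2]. The dyadic and the triadic rationals of $[0,1]$ are nearly convex sets, but their product is not. A problem with nearly convex data may therefore have a perturbation function that is not nearly convex.

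We show that this obstacle exactly determines the range of validity of Fenchel's theorem. We work in finite dimensions, with proper Borel nearly convex functions and the usual joint regularity condition. This condition can hold when both domains are null sets, and measurability cannot be dropped. Call constants *commensurable* if repeated convex combinations of $0$ and $1$, formed with each constant separately, produce a common number in $]0,1[$. Our results are the following.

- When the constraint couples all the variables, the duality theorem holds for all functions with given constants exactly when these are commensurable (Theorem 6). Otherwise the value function can be prescribed almost everywhere, subject to being finite, non-negative and lower-semicontinuous (Theorem 5).
- For given functions with arbitrary constants, the theorem holds for almost every linear operator (Theorem 4).
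- Commensurability of algebraic constants has an explicit arithmetic criterion (Theorem 1), which also describes the maximal compatible families of such constants (Theorem 2).

In particular, under this regularity condition there is no largest class of functions for which Fenchel's theorem is true.

Several ideas come from earlier work. The commensurable case adapts the regularity arguments of Bernstein–Doetsch, Sierpiński and Ostrowski (see [17]). For functions with convex domain the constant is immaterial, since they are then convex for all rational constants [18], [8]. Duality on groups, with additive multipliers and one notion of convexity, is studied in [4]. Our description of the generated constants by polynomials is known from [9], [10]. The counterexamples are in the spirit of Haight's sets with many differences and few sums [12], and they use Körner's category method [16]; see also [3]. We know of no earlier result relating duality to the arithmetic of the constants.

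Section 2 collects preliminaries, Section 3 studies the constants, Section 4 contains the duality theory, and Section 5 concludes.

## 2 Preliminaries

We use the notation of [20]. Thus $\operatorname{cl}$, $\operatorname{ri}$ and $\operatorname{conv}$ denote closure, relative interior and convex hull, $\delta_X$ is the indicator function of $X$, and $A^*$ is the adjoint of $A$. For $f:\mathbb R^n\to\overline{\mathbb R}$, $f^*$ is the conjugate and $\bar f$ the lower-semicontinuous hull. A set is *null* if it has Lebesgue measure zero.

**Definition 1.** Let $\alpha\in\,]0,1[$. A subset $X$ of a real vector space is *$\alpha$-convex* if $\alpha X+(1-\alpha)X\subseteq X$. A function is *$\alpha$-convex* if its epigraph is. A set or function is *nearly convex* if it is $\alpha$-convex for some $\alpha$. A function $f$ is *almost convex* if $\bar f$ is convex and $\operatorname{ri}(\operatorname{epi}(\bar f))\subseteq\operatorname{epi}(f)$.

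We use the following known facts.

- A nearly convex subset of $\mathbb R^n$ has convex closure [2].
- An almost convex function with non-empty domain satisfies $f=\bar f$ on $\operatorname{ri}(\operatorname{dom}(\bar f))=\operatorname{ri}(\operatorname{dom}(f))$ [5, Theorem 1 and Remark 5].
- Linear images of Borel sets are analytic. Analytic sets are Lebesgue measurable and have the Baire property. If $S\subseteq\mathbb R^d\times\mathbb R^m$ is analytic, so is the set of $a\in\mathbb R^d$ whose section $S_a$ has positive measure [15, Section 29].
- If $E\subseteq\mathbb R^d$ is measurable with positive measure, then $E+E$ has interior points (Steinhaus; see [17]).

**Lemma 1.** *The $\alpha$-convex hull of a set $S$ consists of the sums*
$$\sum_{w\in\{0,1\}^\ell}\alpha^{|w|}(1-\alpha)^{\ell-|w|}x_w,\qquad \ell\ge0,\ x_w\in S,\tag{1}$$
*where $|w|$ is the number of ones in $w$. If $X$ is $\alpha$-convex and $\theta=\alpha(1-\alpha)$, then*
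$$\theta^j(X+X)+(1-2\theta^j)X\subseteq X\qquad\text{for all }j\ge1.\tag{2}$$

*Proof.* The sums of depth $\ell+1$ are exactly the points $\alpha x+(1-\alpha)y$ with $x,y$ sums of depth $\ell$. Taking $x=y$ shows that the depth can always be increased, and the first assertion follows. For (2) take $\ell=2j$. At least two words have weight $\theta^j$, and we assign one common point to all the other words. □

**Lemma 2.** *If $h:\mathbb R^m\to\overline{\mathbb R}$ is almost convex, then $h(b)=\max_q\{q^Tb-h^*(q)\}$ for every $b\in\operatorname{ri}(\operatorname{conv}(\operatorname{dom}(h)))$.*

*Proof.* The convex sets $\operatorname{conv}(\operatorname{dom}(h))$ and $\operatorname{dom}(\bar h)$ have the same closure. So $b\in\operatorname{ri}(\operatorname{dom}(\bar h))$ and $h(b)=\bar h(b)$. If this value is $-\infty$, every $q$ gives equality. Otherwise $\bar h$ is proper and has a subgradient $q$ at $b$ [20, Theorems 7.2 and 23.4]. This $q$ gives equality, because $\bar h^*=h^*$. □

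## 3 Properties of the constants of near convexity

**Definition 2.** Let $T_\alpha$ be the $\alpha$-convex hull of $\{0,1\}$, a countable subset of $[0,1]$. Constants $\alpha_1,\dots,\alpha_k\in\,]0,1[$ are *commensurable* if $\bigcap_iT_{\alpha_i}\ne\{0,1\}$.

**Proposition 1.** *Every $\alpha$-convex set is $\gamma$-convex for all $\gamma\in T_\alpha\cap\,]0,1[$. The constants $\alpha_1,\dots,\alpha_k$ are commensurable if and only if every product $X_1\times\dots\times X_k$ of $\alpha_i$-convex sets $X_i$ is nearly convex.*

*Proof.* If $X$ is $\alpha$-convex and $x,y\in X$, then $\{t:tx+(1-t)y\in X\}$ is $\alpha$-convex and contains $0$ and $1$. This gives the first assertion and the "only if" part. Conversely, $\prod_iT_{\alpha_i}$ contains $(0,\dots,0)$ and $(1,\dots,1)$. If it is $\gamma$-convex, then $\gamma\in\bigcap_iT_{\alpha_i}$. □

Let $\mathcal P$ be the set of polynomials in $\mathbb Z[x]$ that map $]0,1[$ into $]0,1[$. We include the short proof of the next known statement.

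**Lemma 3.** *([9], [10]) $T_\alpha\setminus\{0,1\}=\{p(\alpha):p\in\mathcal P\}$.*

*Proof.* The set $\mathcal P\cup\{0,1\}$ is closed under $(p,q)\mapsto xp+(1-x)q$, which proves "$\subseteq$".

By Pólya's theorem [13, Theorem 56], a polynomial positive on $[0,1]$ has non-negative coefficients in the basis $x^j(1-x)^{\ell-j}$, $0\le j\le\ell$, for all large $\ell$. After factoring out powers of $x$ and $1-x$, the same follows for polynomials positive on $]0,1[$. Apply this to $p\in\mathcal P$ and to $1-p$. We get $p=\sum_ja_jx^j(1-x)^{\ell-j}$ with $0\le a_j\le\binom\ell j$. The $a_j$ are integers, since each monomial has integer coefficients in this basis. So $p(\alpha)$ is a sum (1) with $S=\{0,1\}$. □

*Remark 1.* Constants are thus commensurable exactly when $p_1(\alpha_1)=\dots=p_k(\alpha_k)$ for some $p_i\in\mathcal P$. Elements of $\mathcal P$ are non-constant. Hence algebraically independent constants are incommensurable, and so are an algebraic and a transcendental one. Algebraic dependence is not sufficient. For transcendental $\alpha<1/2$, the relation $p(\alpha)=q(2\alpha)$ would force $p(1/2)=q(1)\in\mathbb Z$. So $\alpha$ and $2\alpha$ are incommensurable, whereas $\alpha$ and $\alpha^2$ are commensurable.

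For algebraic constants we can decide the question completely.

**Lemma 4.** *Let $\alpha\in\,]0,1[$ be algebraic and $\gamma\in\alpha(1-\alpha)\mathbb Z[\alpha]$. Suppose that $\tau(\gamma)\in\,]0,1[$ for every embedding $\tau:\mathbb Q(\alpha)\to\mathbb R$ with $\tau(\alpha)\in\,]0,1[$. Then $\gamma\in T_\alpha$.*

*Proof.* Write $\gamma=\alpha(1-\alpha)g(\alpha)$ with $g\in\mathbb Z[x]$. Let $m_\alpha\in\mathbb Z[x]$ be the minimal polynomial of $\alpha$, and $S$ its set of zeros in $[0,1]$. Then $0,1\notin S$. Consider the open subset
$$U=\{u:\ u(x)>0\text{ and }x(1-x)u(x)<1\text{ for all }x\in[0,1]\}$$
of $C[0,1]$. By hypothesis, $g$ satisfies both inequalities near $S$. At $0$ and $1$ they impose no upper bound. A partition of unity therefore gives $u\in U$ with $u=g$ near $S$ and $u(e)\in g(e)+m_\alpha(e)\mathbb Z$ for $e=0,1$.

The function $(u-g)/m_\alpha$, extended by zero on $S$, is continuous and takes integer values at $0$ and $1$. Every such function is a uniform limit on $[0,1]$ of polynomials with integer coefficients [11]. Hence $g+m_\alpha r\in U$ for some $r\in\mathbb Z[x]$. Then $p=x(1-x)(g+m_\alpha r)$ belongs to $\mathcal P$ and $p(\alpha)=\gamma$. Apply Lemma 3. □

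For the standard facts on number fields used below see [19]. Let $K\subseteq\mathbb R$ be a number field with ring of integers $O_K$, and let $\iota$ be the real place given by the inclusion. For a place $v$, let $O_v$ be the ring of elements of $K$ that are integral at all finite places other than $v$. If $v$ is infinite, then $O_v=O_K$. If $v$ belongs to a prime ideal $\mathfrak p$, then $O_v=O_K[1/\pi]$, where $\pi$ generates a positive power of $\mathfrak p$.

**Definition 3.** Let $\alpha\in\,]0,1[$ be algebraic and $K\subseteq\mathbb Q(\alpha)$. A finite place $v$ of $K$ is *free for $\alpha$* if $|\alpha|_w>1$ at every place $w$ of $\mathbb Q(\alpha)$ above $v$. An infinite place $v$ is *free for $\alpha$* if $\tau(\alpha)\notin[0,1]$ for every embedding $\tau:\mathbb Q(\alpha)\to\mathbb C$ above $v$.

Complex places are always free, $\iota$ never is, and only finitely many places of $K$ are free for a given $\alpha$.

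**Lemma 5.** *Let $v\ne\iota$ and $\varepsilon>0$. There is $\gamma\in O_v$ with $\mathbb Q(\gamma)=K$, all of whose real conjugates are positive, such that $|\sigma(\gamma)|<\varepsilon$ for all embeddings $\sigma:K\to\mathbb C$ not belonging to $v$.*

*Proof.* Minkowski's theorem gives non-zero $\xi\in O_v$ that are arbitrarily small at all these embeddings. If $v$ is infinite, apply it to $O_K$ and a region that is long in the direction of $v$. If $v$ is finite, apply it to the lattices $\pi^{-n}O_K$, whose covolumes tend to zero.

Fix a generator $\omega\in O_K$ of $K$ with positive real conjugates, and let $J$ be the number of proper subfields of $K$. No proper subfield contains two of the numbers $\xi^2(\omega+j)$, $0\le j\le J$, since it would then contain $\omega$. So one of them generates $K$. For $\xi$ small enough it has all the required properties. □

**Theorem 1.** *Let $\alpha_1,\dots,\alpha_k\in\,]0,1[$ be algebraic and $K=\bigcap_i\mathbb Q(\alpha_i)$. These constants are commensurable if and only if some place of $K$ is free for all of them. The "if" part holds for any common subfield $K$ of the fields $\mathbb Q(\alpha_i)$.*

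*Proof.* "$\Rightarrow$" Let $\gamma=p_i(\alpha_i)$ for all $i$, with $p_i\in\mathcal P$. Then $\gamma\in K$. There is either a finite place $v$ of $K$ with $|\gamma|_v>1$, or an infinite place $v$ at which the conjugate of $\gamma$ lies outside $[0,1]$. Otherwise $\gamma(1-\gamma)$ would be a non-zero algebraic integer with all conjugates in $[0,1/4]$, and its norm would lie in $]0,1[$. Since $p_i$ has integer coefficients and maps $[0,1]$ into itself, $v$ is free for $\alpha_i$.

"$\Leftarrow$" Let $v$ be free for all the constants, so that $v\ne\iota$, and let $\alpha$ be one of them. We first show that $O_v\subseteq O_K[\alpha]$. This is clear if $v$ is infinite, so let $v$ belong to $\mathfrak p$.

All conjugates of $1/\alpha$ over $K$ have $v$-adic absolute value less than $1$. Its minimal polynomial over $K$ therefore yields a relation $1=\sum_{j\ge1}c_j\alpha^j$ with $c_j\in K$ and $|c_j|_v<1$. Choose $c\in O_K\setminus\mathfrak p$ with $cc_j\in\mathfrak p$ for all $j$. Then $c\in\mathfrak pO_K[\alpha]$. As $cO_K+\mathfrak p=O_K$, we obtain $\mathfrak pO_K[\alpha]=O_K[\alpha]$. Hence $\pi O_K[\alpha]=O_K[\alpha]$ and $1/\pi\in O_K[\alpha]$, as claimed.

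The $\mathbb Z[\alpha]$-module $O_K[\alpha]$ is finitely generated and lies in the field $\mathbb Q[\alpha]$. So there is a positive integer $d$ with
$$dO_v\subseteq\alpha_i(1-\alpha_i)\mathbb Z[\alpha_i],\qquad i=1,\dots,k.$$
Take $\gamma$ from Lemma 5 with $\varepsilon=1/d$. Any embedding $\tau$ of $\mathbb Q(\alpha_i)$ with $\tau(\alpha_i)\in\,]0,1[$ restricts to a real place of $K$ other than $v$. Thus $\tau(d\gamma)\in\,]0,1[$, and in particular $d\gamma\in\,]0,1[$. By Lemma 4, $d\gamma$ lies in every $T_{\alpha_i}$. □

Taking $K=\mathbb Q$ gives the following.

**Corollary 1.** *Rational constants, written in lowest terms, are commensurable if and only if their denominators have a common prime factor.*

*Example 1.* (i) Any two of $1/6$, $1/10$, $1/15$ are commensurable, but the three together are not.

(ii) The conjugate constants $(3\pm\sqrt2)/7$ are incommensurable. Both lie in $]0,1[$, so no real place of $\mathbb Q(\sqrt2)$ is free. Their reciprocals generate the two different prime ideals above $7$.

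(iii) Algebraic integers in $]0,1[$ belonging to one real quadratic field are always commensurable, because the second real place is free for all of them.

Call $\Gamma\subseteq\,]0,1[$ *admissible* if all its finite subsets are commensurable. For a number field $K\subseteq\mathbb R$ and a place $v\neq\iota$, put
$$\Gamma(K,v)=\{\alpha\in\,]0,1[\ \text{algebraic}:\ K\subseteq\mathbb Q(\alpha),\ v\text{ is free for }\alpha\}.$$

**Theorem 2.** *(i) Each $\Gamma(K,v)$ is admissible. Every admissible set containing an algebraic number is contained in some $\Gamma(K,v)$.*

*(ii) $\Gamma(K,v)\subseteq\Gamma(K',v')$ if and only if $K'\subseteq K$ and each place of $K$ above $v'$ is complex or equal to $v$.*

*In particular, the sets $\Gamma(\mathbb Q,p)$, $p$ prime, are distinct maximal admissible sets.*

*Proof.* (i) The first assertion follows from Theorem 1. Let $\Gamma$ be admissible and contain an algebraic number. By Remark 1 all its elements are algebraic. The field $K=\bigcap_{\alpha\in\Gamma}\mathbb Q(\alpha)$ is already the intersection over a non-empty finite set $F_0\subseteq\Gamma$. For each finite $F$ with $F_0\subseteq F\subseteq\Gamma$, the places of $K$ free for all members of $F$ form a non-empty finite set, by Theorem 1. These sets decrease as $F$ grows, so they have a common element $v$.

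(ii) Sufficiency follows from Definition 3. For necessity take $\gamma$ from Lemma 5 with $\varepsilon=1$. Then $\gamma\in\,]0,1[$ and $\mathbb Q(\gamma)=K$, and the product formula gives $|\gamma|_v>1$. So the places of $K$ free for $\gamma$ are exactly $v$ and the complex ones. Thus $\gamma\in\Gamma(K,v)$, and $\gamma\in\Gamma(K',v')$ is precisely the stated condition. □

## 4 Conjugacy and Fenchel duality for nearly convex functions

Let $f_i:\mathbb R^{n_i}\to\overline{\mathbb R}$ be proper and $A_i:\mathbb R^{n_i}\to\mathbb R^m$ linear, $i=1,\dots,k$. Put $n=\sum_in_i$ and $Lx=\sum_iA_ix_i$ for $x\in\mathbb R^n$. We consider the problems
$$(P_b)\quad\inf\Big\{\sum_if_i(x_i):Lx=b\Big\},\qquad\quad(D_b)\quad\sup_{q\in\mathbb R^m}\Big\{q^Tb-\sum_if_i^*(A_i^*q)\Big\}.$$
Let $h(b)$ be the value of $(P_b)$, and $D=\operatorname{dom}(h)=\sum_iA_i\operatorname{dom}(f_i)$. Since $h^*(q)=\sum_if_i^*(A_i^*q)$, the value of $(D_b)$ is $h^{**}(b)$. *Strong duality* means that the two values coincide, possibly at $-\infty$, and that $(D_b)$ has a solution. The usual regularity condition is $b\in\operatorname{ri}(D)$.

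Put $V_i=\operatorname{span}(\operatorname{dom}(f_i)-\operatorname{dom}(f_i))$ and $V=\sum_iA_iV_i$. The affine hull of $D$ is a translate of $V$. An analytic subset of a translate of $V$ is called *thick* if it has positive measure in that translate. Equivalently, its sum with $V^\perp$ has positive measure in $\mathbb R^m$. Finally, set
$$D_i^N=\{x:\|x\|\le N,\ f_i(x)\le N\},\qquad N\in\mathbb N.$$

**Proposition 2.** *Let each $f_i$ be proper, Borel and $\alpha_i$-convex, and put $\theta_i=\alpha_i(1-\alpha_i)$. Suppose there are $N$ and sequences of positive integers $j_i(r)\to\infty$ such that $\sum_i\theta_i^{j_i(r)}A_iD_i^N$ is thick for every $r$. Then $h$ is almost convex.*

*Proof.* Write $\lambda_i^r=\theta_i^{j_i(r)}$ and $B_i(x,t)=(A_ix,t)$. Choose $e_i\in\operatorname{epi}(f_i)$ and put
$$X_i=\operatorname{epi}(f_i)-e_i,\qquad Y_i=\big(D_i^N\times[N,N+1]\big)-e_i,\qquad Z=\sum_iB_iX_i.$$
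Each $X_i$ is $\alpha_i$-convex and contains $0$, and $Y_i$ is a bounded Borel subset of $X_i$. The set $Z$ spans $W=V\times\mathbb R$.

The set $E_r=\sum_i\lambda_i^rB_iY_i$ is the product of a thick subset of $V$ and a non-degenerate interval. So $E_r+E_r$ contains a non-empty set $U_r$ that is open in $W$. As the $Y_i$ are bounded, $\sup_{u\in U_r}\|u\|\to0$. With $Z_r=\sum_i(1-2\lambda_i^r)B_iX_i\subseteq W$, inclusion (2) gives
$$U_r+Z_r\subseteq Z.\tag{3}$$

The sets $\operatorname{cl}(X_i)$ are convex and contain $0$. Therefore $C=\operatorname{cl}(Z)$ is convex, and $(1-\varepsilon_r)C\subseteq\operatorname{cl}(Z_r)$, where $\varepsilon_r=2\max_i\lambda_i^r\to0$. Let $z\in\operatorname{ri}(C)$. For large $r$ we have $z-U_r\subseteq(1-\varepsilon_r)C$. Being open in $W$, the set $z-U_r$ then meets $Z_r$, and (3) gives $z\in Z$. Thus $\operatorname{ri}(C)\subseteq Z$.

The translate $\sum_iB_i\operatorname{epi}(f_i)$ of $Z$ lies between $\{(u,t):h(u)<t\}$ and $\operatorname{epi}(h)$. Its closure is therefore $\operatorname{epi}(\bar h)$, and $h$ is almost convex. □

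**Theorem 3.** *Let each $f_i$ be proper, Borel and $\alpha_i$-convex, with commensurable constants. If $D$ is thick, then $h$ is almost convex and strong duality holds at every $b\in\operatorname{ri}(\operatorname{conv}(D))$. In particular, it holds at every $b\in\operatorname{ri}(D)$.*

*Proof.* By Proposition 1 we may assume that all the constants are equal. Since $D$ is the union of the sets $\sum_iA_iD_i^N$, one of these is thick, and so are all its positive multiples. Apply Proposition 2 with $j_i(r)=r$, and then Lemma 2. If $b\in\operatorname{ri}(D)$, then $D$ is thick and $b\in\operatorname{ri}(\operatorname{conv}(D))$. □

Without commensurability we cannot contract all the sets by the same factor. We can contract them by almost the same factor, and this suffices for almost every operator.

**Theorem 4.** *Let $f_1,\dots,f_k$ be proper, Borel and nearly convex, with arbitrary constants. Fix $A_k$, and let $(A_1,\dots,A_{k-1})$ range over a product $\mathcal A$ of linear spaces of matrices. There is a null and meager set $\mathcal E\subseteq\mathcal A$ outside which the conclusions of Theorem 3 hold whenever $D$ is thick. The same $\mathcal E$ works after arbitrary linear functions are added to the $f_i$.*

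*Proof.* Dirichlet's simultaneous approximation theorem, applied to the numbers $\log\theta_k/\log\theta_i$, gives positive integers $j_i(r)\to\infty$ with
$$c_i^r=\theta_i^{j_i(r)}\big/\theta_k^{j_k(r)}\longrightarrow1,\qquad i<k.$$
Let $\Theta_r$ be the linear automorphism of $\mathcal A$ that multiplies $A_i$ by $c_i^r$. It tends to the identity, and it does not change the subspace $V$ associated with a point of $\mathcal A$.

Let $S_N\subseteq\mathcal A$ be the set where $\sum_iA_iD_i^N$ is thick. The relation $u\in\sum_iA_iD_i^N+V^\perp$ says that there is $x\in\prod_iD_i^N$ with $u-Lx$ orthogonal to every $A_iV_i$. It therefore defines an analytic subset of $\mathcal A\times\mathbb R^m$, and $S_N$ is analytic. Define $\mathcal E$ as the set of $a\in\mathcal A$ such that, for some $N$, $a\in S_N$ but $\Theta_ra\in S_N$ for only finitely many $r$.

For a bounded measurable set $S$, the measure of $S\setminus\Theta_r^{-1}S$ tends to zero, as one sees by approximating its characteristic function in $L^1$ by continuous functions of compact support. Applying this to bounded parts of $S_N$ shows that $S_N\setminus\bigcup_{r\ge r_0}\Theta_r^{-1}S_N$ is null for all $N$ and $r_0$. So $\mathcal E$ is null.

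Next, $S_N$ differs from an open set by a meager set $M$. If $a\in S_N$ lies outside the meager set $M\cup\bigcup_r\Theta_r^{-1}M$, then $\Theta_ra\in S_N$ for all large $r$. So $\mathcal E$ is meager.

Let $a\notin\mathcal E$ and let $D$ be thick. Then $a\in S_N$ for some $N$, and $\Theta_ra\in S_N$ for infinitely many $r$. Multiplying by $\theta_k^{j_k(r)}$, we see that $\sum_i\theta_i^{j_i(r)}A_iD_i^N$ is thick for these $r$. Proposition 2 and Lemma 2 apply. After linear functions are added, the sets $D_i^N$ are contained in the new sets $D_i^{N'}$ for some $N'$, so Proposition 2 still applies. □

**Corollary 2.** *(i) Let $f$ and $g$ be proper, Borel and nearly convex, and let $0\in\operatorname{ri}(\operatorname{dom}(g)-A\operatorname{dom}(f))$. Then*
$$(f+g\circ A)^*(p)=\min_q\{f^*(p-A^*q)+g^*(q)\}\qquad\text{for all }p,\tag{4}$$
*provided that the constants are commensurable, or that $A$ lies outside a null and meager set depending only on $f$ and $g$.*

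*(ii) Let $f_1,\dots,f_k$ be proper Borel nearly convex functions on one space, with commensurable constants. If $0\in\operatorname{ri}\{(x_1-x_k,\dots,x_{k-1}-x_k):x_i\in\operatorname{dom}(f_i)\}$, then*
$$(f_1+\dots+f_k)^*(p)=\min\Big\{\sum_if_i^*(p_i):\sum_ip_i=p\Big\}\qquad\text{for all }p.\tag{5}$$

*Proof.* For (i), apply Theorems 3 and 4 at $b=0$ to $f-p^T(\cdot)$ and $g$, with $L(x,y)=y-Ax$. For (ii), subtract $p^T(\cdot)$ from $f_k$ and apply Theorem 3 with $Lx=(x_1-x_k,\dots,x_{k-1}-x_k)$. □

The case $p=0$ of (4) is Fenchel's duality theorem. The case $f=0$ is the formula for $(g\circ A)^*$, which thus holds for every constant.

*Remark 2.* In the last assertion of Theorem 3, some of the $f_i$ may instead be proper almost convex functions, measurable or not. Replace each such function by $f_i+\delta_{\operatorname{ri}(\operatorname{dom}(f_i))}$, which is convex, Borel, not smaller, and has the same conjugate. The new set $D$ is dense in the old one, and countably many of its translates cover the old one. It is therefore thick, and its convex hull has the same relative interior. Strong duality for the new problem implies it for the old one. In this way we recover the formulae of [5, Section 4] for proper functions.

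*Remark 3.* Measurability cannot be omitted, even for equal constants. Let $a:\mathbb R\to\mathbb R$ be additive and discontinuous. The functions $f=e^a$ and $g=e^{-a}$ are finite and $1/2$-convex, and $\inf(f+g)=2$. Since the graph of $a$ is dense, $f^*=g^*=\delta_{\{0\}}$, and the dual value is $0$.

The regularity condition can hold even though both domains are null.

*Example 2.* Put $d_j=2^{-j!}$ and $F_j=d_{j+1}\mathbb Z\cap[-jd_j,jd_j]$ for $j\ge2$. Let $X_0$ and $Y_0$ be the compact symmetric sets $\sum_{j\text{ even}}F_j$ and $\sum_{j\text{ odd}}F_j$.

Let $s\ne0$ and $c=\max\{1,|s|\}$. For large $j$, each number of modulus at most $cd_j$ is within $cd_{j+1}$ of both $F_j$ and $sF_j$. Successive approximation shows that $Y_0-sX_0$ is a neighbourhood of $0$.

For large $J$ of the appropriate parity, $X_0$ or $Y_0$ is covered by at most $d_{J+1}^{-2}$ intervals of length $4(J+2)d_{J+1}^{J+2}$. Hence each set $c_1X_0+\dots+c_rX_0$ is null, and likewise for $Y_0$. By (1), the $\alpha$-convex hull $X$ of $X_0$ and the $\beta$-convex hull $Y$ of $Y_0$ are $\sigma$-compact null sets. Yet $0$ is interior to $Y-sX$ for every $s\ne0$.

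We turn to the necessity of commensurability. For $I\subseteq\{1,\dots,k\}$ put $R_I=\sum_{i\in I}A_i(\mathbb R^{n_i})$.

**Definition 4.** The operator $L$ is *coupled* if $R_I\cap R_J\ne\{0\}$ for every partition of $\{1,\dots,k\}$ into two non-empty sets $I$ and $J$.

The operator used for (4) is coupled exactly when $A\ne0$, and the one used for (5) is always coupled. By a *block multiplier* we mean a map $\Lambda(x_1,\dots,x_k)=(\lambda_1x_1,\dots,\lambda_kx_k)$ with real entries $\lambda_i$. It is *scalar* if all its entries are equal.

**Lemma 6.** *If $L$ is coupled and the block multiplier $\Lambda$ is not scalar, then $L\Lambda(\ker L)\neq\{0\}$.*

*Proof.* Suppose that $\Lambda(\ker L)\subseteq\ker L$. Let $I=\{i:\lambda_i=\lambda_1\}$ and let $J$ be its complement. The projection $\Pi$ onto the blocks in $I$ is a polynomial in $\Lambda$, so it preserves $\ker L$. But a non-zero $u\in R_I\cap R_J$ can be written as $u=\sum_{i\in I}A_ix_i=-\sum_{i\in J}A_ix_i$. Then $x\in\ker L$ and $L\Pi x=u\ne0$, a contradiction. □

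**Lemma 7.** *Let $L$ be coupled and onto, and let $\mathcal M$ be a countable family of non-scalar block multipliers. There is a closed set $G\subseteq\mathbb R^n$ with $L(G)=\mathbb R^m$ such that*
$$E=\Big\{\sum_{j=1}^rL\Lambda_jg_j:\ r\ge1,\ \Lambda_j\in\mathcal M,\ g_1,\dots,g_r\in G\text{ pairwise distinct}\Big\}$$
*is null.*

*Proof.* Fix a linear right inverse $s$ of $L$. Let $\mathcal K$ be the space of closed sets $G$ with $L(G)=\mathbb R^m$ that are at finite Hausdorff distance from $s(\mathbb R^m)$. With the Hausdorff metric, $\mathcal K$ is complete. Indeed, a Cauchy sequence $(G_\nu)$ converges to a closed set and stays within a bounded distance of $s(\mathbb R^m)$. For each $u$, points $g_\nu\in G_\nu$ with $Lg_\nu=u$ thus form a bounded sequence, and any cluster point is a preimage of $u$ in the limit set.

Fix $\Lambda_1,\dots,\Lambda_r\in\mathcal M$ and pairwise disjoint closed balls $Q_1,\dots,Q_r\subseteq\mathbb R^n$ with rational centers and radii. Consider the compact, possibly empty, set
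$$\Phi(G)=\sum_{j=1}^rL\Lambda_j(G\cap Q_j).$$
If $G_\nu\to G$, then by compactness $G_\nu\cap Q_j$ eventually lies in any given neighbourhood of $G\cap Q_j$. So the measure of $\Phi(G)$ is upper semicontinuous on $\mathcal K$, and the sets $G$ for which $\Phi(G)$ is null form a $G_\delta$ set. We show that it is dense.

By Lemma 6 there is $y\in\mathbb R^m$ such that none of the functionals $y^TL\Lambda_j$ vanishes on $\ker L$, since only finitely many proper subspaces have to be avoided. Choose $z_j\in\ker L$ with $y^TL\Lambda_jz_j=1$, and put
$$s_j(u)=s(u)-\big(y^TL\Lambda_js(u)\big)z_j.$$
Then $s_j$ is a linear right inverse of $L$ and $y^TL\Lambda_js_j=0$.

Let $G_0\in\mathcal K$, and let $\rho>0$ be so small that the balls are at mutual distances greater than $2\rho$. Let $F$ be a maximal $\rho$-separated subset of $G_0$. Tile $\mathbb R^m$ by congruent closed cubes $P$ with $\|s_j\|\operatorname{diam}(P)\le\rho$ for all $j$. For each $P$ choose $g_P\in G_0$ with $Lg_P\in P$. At most one ball is within distance $\rho$ of $g_P$. Let $j(P)$ be its index, or $1$ if there is none. Define
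$$G=F\cup\bigcup_P\big(g_P+s_{j(P)}(P-Lg_P)\big).$$
The operator $L$ maps the piece indexed by $P$ onto $P$. So the union is locally finite, $G$ is closed, and $L(G)=\mathbb R^m$. The Hausdorff distance from $G$ to $G_0$ is at most $\rho$.

The ball $Q_j$ meets finitely many points of $F$ and finitely many pieces. Each of these pieces has $j(P)=j$, so $y^TL\Lambda_j$ is constant on it. Hence $y^T(\cdot)$ takes finitely many values on $\Phi(G)$, and $\Phi(G)$ is null. This proves density.

There are countably many choices of multipliers and balls. By Baire's theorem some $G\in\mathcal K$ makes all the sets $\Phi(G)$ null. Distinct points can be enclosed in disjoint rational balls, so these sets cover $E$. □

**Theorem 5.** *Let $L$ be coupled and onto, and let $\alpha_1,\dots,\alpha_k$ be incommensurable. For every lower-semicontinuous $\psi:\mathbb R^m\to[0,+\infty[$ there are proper non-negative Borel $\alpha_i$-convex functions $f_i$ whose value function satisfies $h\le\psi$ everywhere and $h=\psi$ almost everywhere. In particular, $D=\mathbb R^m$.*

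*Proof.* Let $\mathcal M$ consist of the non-scalar block multipliers with $\lambda_i\in T_{\alpha_i}$ for all $i$. Take $G$ and $E$ from Lemma 7. Let $\Delta_i$ be the $\alpha_i$-convex hull of the Dirac measures on $G$. By (1), its elements are finitely supported probability measures whose point masses lie in $T_{\alpha_i}$.

Let $\pi_i$ be the projection of $\mathbb R^n$ onto the $i$-th block. Put $\psi_1=\psi\circ L$, and $\psi_i=0$ for $i\ge2$. Define
$$f_i(x)=\inf\Big\{\int\psi_i\,d\mu:\ \mu\in\Delta_i,\ \int\pi_i\,d\mu=x\Big\}.$$
This function is proper and non-negative. It is $\alpha_i$-convex because both integrals are affine in $\mu$. By (1) and the lower semicontinuity of $\psi_i$, each set $\{f_i<t\}$ is a countable union of linear images of closed subsets of powers of $G$. It is therefore $\sigma$-compact, and $f_i$ is Borel.

The value function is
$$h(u)=\inf\Big\{\int\psi\circ L\,d\mu_1:\ \mu_i\in\Delta_i,\ \sum_iA_i\int\pi_i\,d\mu_i=u\Big\}.\tag{6}$$
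Taking every $\mu_i$ to be the Dirac measure at a point $g\in G$ with $Lg=u$ gives $h(u)\le\psi(u)$.

Now let $u\notin E$, and let $\mu_1,\dots,\mu_k$ be feasible in (6). List the distinct points $g_1,\dots,g_r$ of the union of their supports. Let $\Lambda_j$ be the block multiplier with entries $\mu_1(\{g_j\}),\dots,\mu_k(\{g_j\})$. Then $u=\sum_jL\Lambda_jg_j$. Since $u\notin E$, some $\Lambda_j$ is scalar. Its common entry is non-zero and belongs to $\bigcap_iT_{\alpha_i}=\{0,1\}$, so it equals $1$. Thus all the $\mu_i$ are the Dirac measure at $g_j$, we have $u=Lg_j$, and the objective value is $\psi(u)$. Hence $h(u)=\psi(u)$. □

We can now state the characterization.

**Theorem 6.** *Let $L$ be coupled and $\alpha_1,\dots,\alpha_k\in\,]0,1[$. The following statements are equivalent.*

*(i) The constants are commensurable.*

*(ii) For all proper Borel $\alpha_i$-convex functions $f_i$, strong duality holds at every $b\in\operatorname{ri}(D)$.*

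*(iii) For all proper non-negative Borel $\alpha_i$-convex functions $f_i$ with $D=L(\mathbb R^n)$, the problems $(P_0)$ and $(D_0)$ have the same value.*

*(iv) Every product $X_1\times\dots\times X_k$ of $\alpha_i$-convex sets is nearly convex.*

*Proof.* Proposition 1 gives (i)$\Leftrightarrow$(iv), Theorem 3 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear.

Suppose that (i) fails. Then $k\ge2$, so $L\ne0$. Replacing $\mathbb R^m$ by the range of $L$, we may assume that $L$ is onto. Apply Theorem 5 with $\psi(u)=e^{-\|u\|^2}$, and choose $b$ with $h(b)=\psi(b)$. Then
$$h^{**}(b)\le\psi^{**}(b)=0<h(b).$$
Choose $a$ with $La=b$ and replace each $f_i$ by $f_i(\cdot+a_i)$. This moves the gap to $0$, so (iii) fails. □

*Remark 4.* Every $L$ can be split repeatedly until it consists of coupled operators whose ranges form a direct sum. The two problems and the set $D$ split accordingly. So, for arbitrary $L$, statement (ii) holds exactly when the constants are commensurable within each of these parts.

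For $\Gamma\subseteq\,]0,1[$, let $\mathcal F_\Gamma$ be the class of proper functions that are either almost convex, or Borel and $\alpha$-convex for some $\alpha\in\Gamma$.

**Corollary 3.** *Strong duality holds at every $b\in\operatorname{ri}(D)$, for all $k$, all $L$ and all $f_i\in\mathcal F_\Gamma$, if and only if $\Gamma$ is admissible. There is no largest class of proper functions in which (4) always follows from $0\in\operatorname{ri}(\operatorname{dom}(g)-A\operatorname{dom}(f))$.*

*Proof.* The first assertion follows from Theorem 3, Remark 2, and Theorem 6 applied to the operator used for (5). The classes $\mathcal F_{\{1/2\}}$ and $\mathcal F_{\{1/3\}}$ both have the property in the second assertion. By Corollary 1 and Theorem 6, no class containing both has it. □

Theorem 2 therefore describes the maximal classes of this form with algebraic constants. Example 1(i) gives three constants for which (5) holds for any two summands but can fail for three.

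The same arithmetic governs problems with rational domains, where thickness is in general unavailable. The next statement is a nonlinear counterpart of the density principle of dyadic linear programming [1]. Its proof uses the device of Daróczy and Páles [8].

**Theorem 7.** *Let the matrices $A_i$ be rational. Let each $f_i$ be proper and $\alpha_i$-convex with $\operatorname{dom}(f_i)\subseteq\mathbb Q^{n_i}$. If the constants are commensurable, strong duality holds at every $b\in D\cap\operatorname{ri}(\operatorname{conv}(D))$. For any incommensurable rational constants this fails for suitable data.*

*Proof.* With $B_i$ as in Proposition 2, the set $Z=\sum_iB_i\operatorname{epi}(f_i)$ is $\gamma$-convex for a common constant $\gamma$. Let $b\in D$ and $(b,t)\in\operatorname{conv}(Z)$. Represent $(b,t)$ as a convex combination of finitely many points of $Z$. The weights on these points that represent $b$ form a rational polytope, and the last coordinate is minimized at a vertex. Repeating points if necessary, we obtain $(u_j,t_j)\in Z$, $j=1,\dots,N$, with
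$$\frac1N\sum_ju_j=b,\qquad\frac1N\sum_jt_j\le t.$$
At depth $N+1$ in (1) there are more than $N$ words of weight $\lambda=\gamma(1-\gamma)^N$. Assign the points $(u_j,t_j)$ to $N$ of them, and a point $(b,t_0)\in Z$ to all other words. This gives $(b,(1-N\lambda)t_0+N\lambda t)\in Z$. Iterating, we get $h(b)\le t$.

Thus $h$ agrees on $D$ with the convex function $H(u)=\inf\{t:(u,t)\in\operatorname{conv}(Z)\}$. Its domain is $\operatorname{conv}(D)$ and $H^*=h^*$. Apply Lemma 2 to $H$.

For incommensurable rational constants take the operator used for (5), $b=0$, $f_1=\delta_{T_{\alpha_1}}+|\cdot-1/2|$, and $f_i=\delta_{T_{\alpha_i}}$ for $i\ge2$. Then $0\in D\cap\operatorname{ri}(\operatorname{conv}(D))$. The common domain is $\{0,1\}$, so the primal value is $1/2$. Each $T_{\alpha_i}$ is dense in $[0,1]$, so the dual value is at most $\inf\sum_i\bar f_i=0$. □

## 5 Conclusions

For proper Borel nearly convex functions in finite dimensions, the interiority assumptions on the epigraphs can be replaced by the usual joint regularity condition. For a coupled problem this works for all functions with given constants precisely when the constants are commensurable. For given functions it works for almost every operator. The failure of near convexity for products observed in [5] is thus the only obstruction, and whenever it occurs it produces duality gaps.

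For algebraic constants, Theorem 1 decides commensurability explicitly. For algebraically dependent transcendental constants we have only the polynomial criterion of Remark 1. We have also not determined how large the null and meager set in Theorem 4 can be.
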